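# Global Regulation of Feedforward Nonlinear Systems: Sharp Bounds on the Number of Feedback Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang, Feng and Li regulate feedforward systems of order $n$ with growth rate $\theta\gamma(u)(1+|y|^p)$, where $\theta$ is unknown and $p<1/n$. Their controller switches its gain finitely often but feeds the output back continuously. We determine how rarely a controller can switch if the input must run open loop between switching moments. Measurements are exact and controllers are deterministic. Let $N(t)$ count the switching moments up to time $t$. Without disturbances, one saturated controller, depending only on $n$, achieves global regulation with $N(t)\le\ln\ln t/\ln\frac{n}{n-1}$. For $n\ge3$, every controller of this kind needs as many switchings, up to an additive constant, on some linear time-varying plant of the class. This holds even if it monitors the output continuously. Requiring $x(t)=o(t^{-\alpha})$ replaces $n$ by $n+\alpha$ in both bounds. Under square-integrable disturbances, a logic that monitors the output achieves regulation with $N(t)=o(t^{1-1/(2n)})$, and no smaller order of growth can be guaranteed.

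**Index Terms.** Feedforward nonlinear systems, global regulation, logic-based switching, intermittent control, lower bounds.

## I. Introduction

Feedforward nonlinear systems are chains of integrators in which each perturbation is dominated by variables closer to the input. Slow control makes these perturbations weak. Forwarding and saturation designs [2], [3] and gain scaling designs [4] all use this fact.

Fan, Zhang, Feng and Li [1] recently treated growth rates $\theta\gamma(u)(1+|y|^p)$, with $\theta$ unknown, $\gamma$ continuous and $p\in[0,1/n)$. They obtain global regulation by output feedback, both without disturbances and with bounded square-integrable ones. Their logic-based switching gain changes only finitely often, which they present as a reduction in complexity over continuously updated gains. Between switchings, however, an observer still closes the loop at every instant.

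Several lines of work close the loop less often. Sampled-data designs for feedforward systems [5], [6] have bounded sampling intervals, so their updates grow linearly in time. For homogeneous systems, self-triggered state feedback can lengthen the intervals as the state decays [7]. Intermittent and model-based controllers apply a precomputed signal between events [8], [9], and the wish to minimize feedback goes back to minimum attention control [10]. To our knowledge, no lower bound on the number of updates is available for uncertain feedforward systems, and no logarithmic or slower upper bound is known for the class of [1].

This leaves two questions. (i) *If the output may influence the input only at switching moments, do finitely many switchings still suffice?* (ii) *If not, how many are needed?* For $n\ge3$ the first answer is negative. Our answer to the second has three parts.

- **Regarding the controller.** A fixed, doubly exponential schedule regulates every disturbance-free plant of [1], without knowledge of $\theta$, $\gamma$ or $p$. For any chosen $\alpha\ge0$, it gives $x(t)=o(t^{-\alpha})$ with at most $\ln\ln t/\ln\frac{n+\alpha}{n+\alpha-1}$ switchings (Theorem 1).
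- **Regarding the lower bound.** For $n\ge3$, no deterministic causal logic improves this worst-case count by more than an additive constant. The obstruction is a linear plant with one arbitrarily small, monotonically drifting coefficient (Theorem 2).
- **Regarding disturbances.** The two theorems of [1] use almost the same controller, but their costs differ greatly. With square-integrable disturbances, $o(t^{1-1/(2n)})$ switchings suffice, and this is best possible (Theorems 3 and 4).

Several ingredients are borrowed. Repeated open-loop steering appears in [11], and alternating estimation with steering in [12]. The scaling is the low-gain scaling of [1], [4]. Raising a gain when a quadratic test fails follows [1], [13]. Keeping many plants consistent with one output record is the usual way to prove limits of feedback [14].

Section II formulates the problem. Sections III and IV treat the cases without and with disturbances. Section V gives examples, and Section VI concludes.

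## II. Preliminaries and Problem Formulation

### A. Intermittent Controllers

An *intermittent controller* is a deterministic rule that generates switching moments $0=t_0<t_1<\cdots$, finitely or infinitely many. At $t_m$ it loads a *program*, which is a piecewise continuous function $u_m:[t_m,\infty)\to\mathbb R$. The input equals $u_m$ until the next switching moment.

The rule must be causal: the switching moments in $[0,t]$ and their programs are determined by the output on $[0,t]$. Memory and computation are unrestricted. We write $N(t)$ for the number of switching moments in $(0,t]$.

*Remark 1:* Sampled-data, self-triggered and event-triggered controllers belong to this class, including those that run a continuous observer to decide when to update. Note that $N$ counts every feedback update, whereas the switchings in [1] count only changes of gain.

### B. Scaled Norms

The symbol $\|\cdot\|$ is the maximum norm, and suprema of inputs are essential suprema. For $r\ge1$, put $\|x\|_r=\max_i r^{i-1}|x_i|$. Then
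$$\|x\|\le\|x\|_r\le\|x\|_R\le (R/r)^{n-1}\|x\|_r,\qquad R\ge r\ge1. \tag{1}$$
The letter $c$ denotes positive constants that may change between occurrences. They may depend on the plant and the solution, but not on time or on a running index.

### C. Problem Formulation

For $n\ge2$, we study the system of [1]:
$$\dot x_i=x_{i+1}+f_i(t,x,u)+\varpi_i(t)\quad(1\le i\le n-1),\qquad \dot x_n=u+\varpi_n(t),\qquad y=x_1. \tag{2}$$
The unknown $f_i$ are piecewise continuous in $t$ and continuous in $(x,u)$.

*Assumption 1:* There are $\theta\ge0$, $p\in[0,1/n)$ and a continuous function $\gamma\ge0$ such that
$$|f_i|\le\theta\gamma(u)(1+|y|^p)\Big(\sum_{j=i+2}^n|x_j|+|u|\Big),\qquad 1\le i\le n-1.$$

*Assumption 2:* The disturbance $\varpi=(\varpi_1,\dots,\varpi_n)$ is bounded and square integrable on $[0,\infty)$.

A controller achieves *global regulation* if, from every initial state, every maximal closed-loop solution exists on $[0,\infty)$, $N(t)$ is finite for all $t$, $u$ is bounded, and $x(t)\to0$. Timers and counters may grow, as they must if the switching intervals are to be unbounded. We seek the slowest growth of $N$ compatible with regulation.

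## III. Intermittent Output Feedback Control

The theorems of this section concern $\varpi=0$. Lemma 1 allows a square-integrable $\varpi$ for use in Section IV.

### A. Design of the Control Cycle

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\operatorname{sat}$ be the projection onto $[-1,1]$.

A *cycle of gain* $r\ge1$ occupies an interval $[t',t'+2r]$. Write $\sigma=(t-t')/r$.

- For $0\le\sigma<1$, apply $u=0$. Sample $y$ at $\sigma=k/(n-1)$, $k=0,\dots,n-1$. Let $\pi(\sigma)$ be the interpolating polynomial of degree at most $n-1$.
- For $1\le\sigma<2$, apply
$$u=\operatorname{sat}\big(r^{-n}v^0(\sigma)\big),\qquad v^0=(\chi\pi)^{(n)}. \tag{3}$$

Note that $v^0=0$ on $[0,1]$. For a pure chain of integrators without saturation, $y=\chi\pi$, so the cycle ends at the origin.

### B. Scaled Estimates

Put $\vartheta=1+\theta\max_{|u|\le1}\gamma(u)$.

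*Lemma 1:* There is $C\ge1$, depending only on $n$ and $\chi$, such that every cycle satisfies
$$r^n|u|\le C\max_{[t',t'+r]}|y|. \tag{4}$$
Moreover, each plant satisfying Assumption 1 has a number $r^*\ge1$ with the following properties. Let $r\ge r^*$, let $|u|\le1$ on $I=[t',t'']$, and put $W=r^{n-1/2}\|\varpi\|_{L^2(I)}$.

(i) If $|I|\le r$ and $X:=\|x(t')\|_r+r^n\sup_I|u|+W\le3r^n$, then $\sup_I\|x\|_r\le CX$.

(ii) If $|I|=r$ and $\sup_I|y|\le r^n$, then $\sup_I\|x\|_r\le C\sup_I(|y|+r^n|u|)+CW$.

(iii) Let $I$ be a cycle of gain $r$, or an initial part of one, with $X:=\|x(t')\|_r+W\le r^n/C$. Then the saturation is inactive and $\|x\|_r+r^n|u|\le CX$ on $I$. If the cycle is complete, then
$$\|x(t'')\|_r\le\kappa X+CW,\qquad \kappa:=\frac{C\vartheta(1+\sup_I|y|^p)}{r}\le\frac12. \tag{5}$$

*Proof:* Put $\xi_i=r^{i-1}x_i$ and $v=r^nu$. In the time $\sigma$,
$$\xi'=(\xi_2,\dots,\xi_n,v)+\Psi+\Gamma,\qquad \Psi_i=r^if_i,\quad\Psi_n=0,\quad\Gamma_i=r^i\varpi_i .$$
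Assumption 1 and the Cauchy–Schwarz inequality give
$$\|\Psi\|\le\frac{n\vartheta(1+|y|^p)}{r}\big(\|\xi\|+|v|\big),\qquad\int\|\Gamma\|\,d\sigma\le2W. \tag{6}$$

Let $F(\sigma)=\int_0^\sigma\|\Psi+\Gamma\|$. The following linear estimates hold with a constant $C_0\ge1$ depending only on $n$ and $\chi$.

(a) By variation of constants, $\|\xi(\sigma)\|+|v(\sigma)|\le C_0(\|\xi(0)\|+\sup|v|+F(\sigma))$.

(b) By observability of the chain on $[0,1]$, $\sup(\|\xi\|+|v|)\le C_0(\sup(|y|+|v|)+F(1))$.

(c) In a cycle, $|v|\le|v^0|\le C_0\max_{[0,1]}|y|$ and $\|\xi(\sigma)\|+|v^0(\sigma)|\le C_0(\|\xi(0)\|+F(\sigma))$.

(d) In an unsaturated cycle, $\|\xi(2)\|\le C_0F(2)$. Indeed, $\xi(2)$ is linear in $(\xi(0),\Psi+\Gamma)$ and vanishes when $\Psi+\Gamma=0$.

Set $C=8nC_0^2$, so that (4) follows from (c). Since $np<1$, we can choose $r^*$ such that
$$C\vartheta\big(1+(13C_0r^n)^p\big)\le r/2\qquad\text{for all }r\ge r^*.$$
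As long as $|y|\le13C_0r^n$, (6) then gives $\|\Psi\|\le(\|\xi\|+|v|)/(4C_0)$. Substituting this into (b) proves (ii).

Let $Z$ be the running supremum of $\|\xi\|+|v|$ in case (i), and of $\|\xi\|+|v^0|$ in case (iii). As long as $|y|\le13C_0r^n$, estimate (a) or (c) yields $Z\le2C_0X+Z/2$. Hence $Z\le4C_0X\le12C_0r^n$. By continuity, $|y|$ never reaches $13C_0r^n$, so $Z\le4C_0X$ throughout $I$.

This proves (i) and the first bound of (iii). In case (iii) it also gives $|v^0|\le r^n$, so there is no saturation. Finally, (d) and (6) give (5). ∎

When $|u|\le1$ at all times, part (i) with a large gain rules out finite escape. Applying it on $[0,t]$ with gain $t$, and then using (1), gives
$$\|x(t)\|_r\le3C\,t\,r^{n-1}\qquad\text{for all sufficiently large }t\text{ and all }r\ge t. \tag{7}$$

### C. Design of the Switching Schedule

(I) *Initialization:* Choose a speed parameter $\alpha\ge0$ and set
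$$\nu=n+\alpha,\qquad\lambda=\frac{\nu}{\nu-1},\qquad\mu=\frac{\nu+1}{\nu},\qquad r_m=\exp(\lambda^m+\mu^m). \tag{8}$$

(II) *Switching logic:* Run cycles of gains $r_1,r_2,\dots$ consecutively. Cycle $m$ starts at $s_m=2(r_1+\dots+r_{m-1})$. Its only switching moment is $t_m=s_m+r_m$. The program loaded there is (3), followed by zero.

We have $1<\mu<\lambda$, and direct calculation gives
$$r_{m+1}^{\nu-1}\,r_m^{-\nu}=\exp(-\mu^m/\nu). \tag{9}$$

### D. Main Results

**Theorem 1:** Let $n\ge2$ and $\alpha\ge0$. The controller (3), (8) achieves global regulation of every system (2) that satisfies Assumption 1 and has $\varpi=0$. Moreover, $|u|\le1$, $t^\alpha x(t)\to0$, and
$$N(t)\le\frac{\ln\ln t}{\ln\lambda}\qquad(t\ge e).$$

*Proof:* The bound on $N$ follows from $t_m\ge\exp(\lambda^m)$.

Put $X_m=\|x(s_m)\|_{r_m}$. Since $r_{m+1}/r_m\to\infty$, we have $s_m=o(r_m)$, and (7) gives $X_m=o(r_m^n)$. Thus Lemma 1(iii) applies for all large $m$. With (1), it gives
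$$X_{m+1}\le c\,r_{m+1}^{n-1}r_m^{-n}\,X_m\max\{1,X_m\}^p. \tag{10}$$
We first show that $w_m=\ln\max\{1,X_m\}$ vanishes for all large $m$.

Suppose $\alpha=0$. By (9) and (10),
$$w_{m+1}\le\max\{0,\ (1+p)w_m+c-\mu^m/n\}.$$
In particular, $w_{m+1}\le(1+p)w_m$ for large $m$. Since $1+p<1+1/n=\mu$, it follows that $w_m=o(\mu^m)$. The same inequality now gives $w_m=0$ for all large $m$.

Suppose $\alpha>0$. For large $m$, the ratio $q_m=w_m/\ln r_m$ lies in $[0,n]$. Since $\ln r_{m+1}/\ln r_m\to\lambda$, (10) gives
$$q_{m+1}\le\max\{0,\ \phi(q_m)+o(1)\},\qquad\phi(q)=n-1+\frac{(1+p)q-n}{\lambda}.$$
The affine function $\phi(q)-q$ is negative at $q=0$, because $\lambda<n/(n-1)$. At $q=n$ it equals $np/\lambda-1<0$. Hence $q_{m+1}\le\max\{0,q_m-\eta\}$ for some $\eta>0$ and all large $m$. Again $w_m=0$ eventually.

In both cases, (9) and (10) now yield
$$r_{m+1}^\alpha X_{m+1}\le c\,e^{-\mu^m/\nu}\,r_m^\alpha X_m,$$
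so $r_m^\alpha X_m\to0$. During a late cycle $m$, we have $t\le3r_m$ and $\|x(t)\|\le CX_m$. Therefore $t^\alpha x(t)\to0$. ∎

For the converse, let $n\ge3$ and $0<\theta\le1$. Consider (2) with $\varpi=0$ and
$$f_{n-2}=-h(t)x_n,\qquad f_{n-1}=h(t)u,\qquad f_i=0\ \ (i<n-2),\qquad x(0)=(0,\dots,0,a). \tag{11}$$
Here $a\in[0,\theta]$, and $h$ is nondecreasing and 1-Lipschitz, with $h(0)=0$ and $h\le\theta$. These plants satisfy Assumption 1 with $\gamma\equiv1$ and any $p$.

**Theorem 2:** Let $n\ge3$, $\alpha\ge0$ and $0<\theta\le1$, and let $\lambda$ be as in (8). Suppose that an intermittent controller gives $N(t)<\infty$ for all $t$ and $t^\alpha y(t)\to0$ for every pair $(a,h)$ in (11). Then there are such a pair and a constant $c$ for which
$$N(t)\ge\frac{\ln\ln t}{\ln\lambda}-c\qquad(t\ge e).$$

*Proof:* Put $U(t)=\int_0^tu$. In (11) we have $y^{(n-2)}=x_{n-1}-hx_n$. Differentiating once more cancels the terms $hu$, so almost everywhere
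$$y^{(n-1)}=(1-\dot h)(a+U),\qquad y(0)=\dots=y^{(n-2)}(0)=0. \tag{12}$$
We use $\dot h$ to make a whole interval of values $a$ produce the same output.

*Step 1: Hiding an interval.* Let $J$ be a closed interval of length $\delta$, and let $\ell(t)$ be the point of $J$ nearest to $-U(t)$. For $a\in J$, set
$$\dot h_a=\frac{a-\ell}{a+U},$$
with value $0$ when $a+U=0$. The point $\ell$ lies between $a$ and $-U$. Therefore
$$(1-\dot h_a)(a+U)=U+\ell,\qquad 0\le\dot h_a\le\frac{\delta}{\delta+\operatorname{dist}(-U,J)}. \tag{13}$$
The first expression does not depend on $a$.

*Step 2: Construction by stages.* We construct times $\tau_k$ and nested closed intervals $I_k$ of lengths $\delta_k$, starting from $\tau_0=0$ and $I_0=[0,\theta]$. For each $a\in I_k$ we maintain a function $h_a$ on $[0,\tau_k]$ with $h_a(\tau_k)\le\theta(1-2^{-k})$. All these plants have the same closed-loop output, and hence the same input, up to $\tau_k$.

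Define $T_k\ge1$ by
$$\delta_kT_k^{\nu-1}=4(n-1)!. \tag{14}$$
Compute $U$ on $[\tau_k,\tau_k+T_k]$ as if the program in force at $\tau_k$ were kept. For a closed subinterval $J\subset I_k$, tentatively continue the output by $y^{(n-1)}=U+\ell$. Taylor's formula gives
$$y(\tau_k+T_k)=\frac{T_k^{n-1}}{(n-1)!}\,(\bar\ell-a^*).$$
Here $\bar\ell\in J$ is a weighted mean of $\ell$, and $a^*$ does not depend on $J$.

One of the two outer quarters of $I_k$ is at distance at least $\delta_k/4$ from $a^*$. For any $J$ in that quarter, (14) gives
$$|y(\tau_k+T_k)|\ge T_k^{-\alpha}\ge(\tau_k+T_k)^{-\alpha}. \tag{15}$$

Put $Q=2^{k+1}T_k/\theta\ge2$ and $M=\lceil20Q\ln Q\rceil$. Then $M\le21Q\ln Q$ and $M\ge Q(3+2\ln M)$. Divide the chosen quarter into $M$ equal closed intervals.

At each time, the upper bounds in (13) for these $M$ intervals have sum at most
$$1+2\sum_{i=1}^M\frac1i\le3+2\ln M.$$
Hence, for one of the intervals, the integral of this bound over $[\tau_k,\tau_k+T_k]$ is at most
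$$T_k(3+2\ln M)/M\le\theta2^{-k-1}.$$
Take that interval as $I_{k+1}$, and extend the output and the functions $h_a$ accordingly.

Let $\tau_{k+1}$ be the first switching moment that this output produces in $(\tau_k,\tau_k+T_k]$. If there is none, put $\tau_{k+1}=\tau_k+T_k$. Discard the continuation beyond $\tau_{k+1}$. By (12), (13) and causality, the retained part is the actual closed-loop output for every $a\in I_{k+1}$. This completes the induction.

*Step 3: Lengths of the stages.* Since $\delta_{k+1}=\delta_k/(4M)$, (14) gives $T_{k+1}^{\nu-1}=4MT_k^{\nu-1}$. Thus $z_k=\ln T_k$ satisfies
$$z_{k+1}\le z_k+\frac{\ln84+\ln Q+\ln\ln Q}{\nu-1}\le\lambda z_k+\ln(1+z_k)+c(k+1).$$
This first gives $z_{k+1}\le3z_k+c(k+1)$, and hence $\ln(1+z_k)\le c(k+1)$. Substituting back gives $z_{k+1}\le\lambda z_k+c(k+1)$. Since $\sum(k+1)\lambda^{-k}<\infty$, we obtain $z_k\le c\lambda^k$. Consequently,
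$$\tau_k\le T_0+\dots+T_{k-1}\le\exp(c\lambda^k). \tag{16}$$

*Step 4: Counting.* Let $a$ be the common point of the $I_k$, and let $h=h_a$. If the $\tau_k$ are bounded, continue $h$ as a constant. This pair belongs to (11).

A stage that does not end at a switching moment lasts at least one time unit and satisfies (15). Since $t^\alpha y(t)\to0$, there are only finitely many such stages, say $k_0$. Hence $N(\tau_k)\ge k-k_0$ for all $k$. Together with (16), this proves the theorem. ∎

*Remark 2:* In Theorem 2 the plant is linear, and $\theta$ may be small and known to the controller. Theorem 1 matches that bound for the entire class of [1]. Thus the unknown constant and the factor $\gamma(u)(1+|y|^p)$ together cost at most a bounded number of switchings.

*Remark 3:* Theorem 2 fails for $n=2$ and $\alpha=0$. There $f_1=0$ whenever $u=0$, so every unsaturated cycle ends with $x_2=0$. The norm $\|x\|_r$ is then independent of $r$. For any schedule with $r_{m+1}/r_m\to\infty$, (5) and (7) give $X_{m+1}\le X_m/2$ eventually. Hence $N$ can grow arbitrarily slowly.

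## IV. Discussion on Disturbance Tolerance

We now admit disturbances satisfying Assumption 2. The logic below normally uses *blocks*, each consisting of a few cycles and a long rest. If a disturbance spoils a block, it uses a *recovery* made of shorter cycles. The recovery gain is raised from one *level* to the next by a quadratic test.

(I) *Initialization:* Put $\beta=1-\frac1{2n}$ and $\Lambda=3C^2$. Start a level at $t=0$.

(II) *Switching logic:*

- **Level.** A level starting at time $\bar t$ sets $\rho=(\bar t+1)^2$ and $S=0$. It then starts a recovery with reference value $Y=0$.

- **Recovery.** A recovery starting at time $\tau$ with reference value $Y$ runs $L=\lceil\log_2(2\Lambda(\tau+1))\rceil$ cycles of gain $\rho$. After its $k$th cycle, compute
$$A_k=\sup_{\text{cycle }k}(|y|+\rho^n|u|),\qquad d_k=\max\{0,\ A_k-\Lambda2^{-k}Y\},$$
and add $d_k^2$ to $S$. If $S>\rho^{2n-1/2}$, start a new level at once. Otherwise continue, and start a block after cycle $L$.

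- **Block.** The $b$th block of the run, starting at time $s_b$, uses
$$r_b=\max\{\rho,\ s_b^{1/(8n)}\},\qquad\epsilon_b=\min\big\{1,\ \max\{b\,s_b^{-\beta},\ 1/\ln s_b\}\big\}.$$
It runs $8n$ cycles of gain $r_b$. It then rests with $u=0$ until $|y|\ge\epsilon_b$ or until the rest has lasted $s_b^{1/n}$. The next block follows.

- **Abort.** If $|y|\ge\Lambda\epsilon_b$ during the cycles of block $b$, stop the block at the first such time $\tau$. Start a recovery with $Y=\sup_{[\tau-\rho,\tau)}(|y|+\rho^n|u|)$.

This logic uses at most two switching moments per cycle and one more per block. Simultaneous decisions count once. Every completed cycle lasts at least two time units, and every abort is followed by a completed cycle. Thus switchings cannot accumulate.

**Theorem 3:** Let $n\ge2$. This controller achieves global regulation of every system (2) satisfying Assumptions 1 and 2, with $|u|\le1$ and
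$$N(t)=o\big(t^{1-1/(2n)}\big).$$

*Proof:* Solutions are global by Lemma 1(i). By (4) and $r_b\ge\rho$,
$$|y|+\rho^n|u|\le2C\Lambda\epsilon_b\qquad\text{in the interior of block }b. \tag{17}$$

Consider a recovery other than the first of its level. The window defining its $Y$ meets only blocks and, possibly, the last cycle of the preceding recovery. Let $Y^-$ and $d^-$ be the reference value and the last $d_k$ of that recovery. Let $\bar\epsilon$ be the largest $\epsilon_b$ among the blocks since then. As $\Lambda2^{-L}\le1/2$,
$$Y\le\max\{2C\Lambda\bar\epsilon,\ Y^-/2+d^-\}. \tag{18}$$
Since $d^-\le\rho^{n-1/4}$, induction gives $Y\le\bar Y:=2\max\{C\Lambda,\rho^{n-1/4}\}$ throughout a level.

*Step 1: There are finitely many levels.* Otherwise there are levels with arbitrarily large $\bar t$ and $\rho$. Consider such a level. All constants in this step are independent of it.

By (7), its first recovery starts with $\|x\|_\rho\le3C\rho^{n-1/2}$. By Lemma 1(ii), each later one starts with
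$$\|x(\tau)\|_\rho\le CY+C\rho^{n-1/2}\|\varpi\|_{L^2[\tau-\rho,\tau]}.$$
These windows are disjoint. Thus each recovery starts with $\|x\|_\rho\le CY+Z$, where the numbers $Z$ satisfy $\sum Z^2\le c\rho^{2n-1}$ over the level.

Within a recovery, let $X_k$ be the value of $\|x\|_\rho$ at the start of cycle $k$. Let $W_k$ be the quantity $W$ of Lemma 1 for that cycle. By induction, $X_k+W_k\le c\rho^{n-1/4}$, Lemma 1(iii) applies, and
$$X_{k+1}\le X_k/2+2CW_k,\qquad A_k\le C(X_k+W_k).$$
Since $\Lambda\ge2C^2$, it follows that
$$d_k\le2^{1-k}CZ+4C^2\sum_{l\le k}2^{l-k}W_l.$$
Young's convolution inequality gives $S\le c\rho^{2n-1}$ throughout the level. For large $\rho$ the test therefore never fails, a contradiction.

We now work in the last level, where $\rho$ is fixed but need not exceed $r^*$. All its $d_k^2$ have a finite sum. The output is bounded, by (17) and $A_k\le\Lambda\bar Y+d_k$. Fix $r_0\ge r^*$ with $\sup|y|\le r_0^n$.

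Let $e_b^2$ be the integral of $\|\varpi\|^2$ over block $b$ and the block or recovery immediately before it. If the latter is a recovery, add its $d_k^2$ as well. Then $\sum e_b^2<\infty$.

Every block and recovery has finite duration, so there are infinitely many blocks. Below, $b$ is large, so that $r_b=s_b^{1/(8n)}$ and $\epsilon_b\ge1/\ln s_b$.

*Step 2: The end of a block that is not aborted.* Let $E_b$ be the $L^2$ norm of $\varpi$ over the block, and put $W=r_b^{n-1/2}E_b$. Since $|y|\le\Lambda$, Lemma 1(ii) on the first half-cycle gives
$$\|x(s_b)\|_{r_b}\le C(\Lambda+W)=o(r_b^n).$$
Thus (5) applies successively to the $8n$ cycles, with $\kappa\le c/r_b$. At the start of the rest, we obtain $\|x\|_{r_b}\le c(s_b^{-1}+W)$.

Let $T_b$ be the larger of $2r_b$ and the length of the rest. Then $T_b\le s_b^{1/n}$, and $T_b$ is at most the duration of the block. By (1) and Lemma 1(i) with gain $T_b$,
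$$\|x(s_{b+1})\|_{T_b}\le c\big(s_b^{-1/n}+T_b^{n-1/2}E_b\big). \tag{19}$$

*Step 3: Aborts are rare.* We claim that
$$\|x(s_b)\|_{r_b}\le2C\epsilon_b+c\,r_b^{n-1/2}e_b. \tag{20}$$

Suppose first that block $b$ directly follows another block. Then $s_b\le2s_{b-1}$, so $r_b\le2r_{b-1}$ and $\epsilon_{b-1}\le2\epsilon_b$. If the preceding rest lasted at most $2r_{b-1}$, then (19) gives (20). Otherwise $u=0$ and $|y|\le\epsilon_{b-1}$ on $[s_b-r_b,s_b]$, and Lemma 1(ii) gives (20).

Suppose instead that block $b$ follows a recovery. The window $[s_b-r_0,s_b]$ meets only a bounded number of its last cycles. In these cycles, $A_k\le c/s_b+d_k$ by the choice of $L$. Lemma 1(ii) with gain $r_0$ gives $\|x(s_b)\|\le c(s_b^{-1}+e_b)$. Multiplying by $r_b^{n-1}$ proves (20).

By (20) and repeated use of Lemma 1(iii), the cycles of block $b$ satisfy
$$|y|\le2C^2\epsilon_b+c\,r_b^{n-1/2}e_b.$$
As $\Lambda=3C^2$, an abort requires $\epsilon_b\le c\,r_b^{n-1/2}e_b$. This implies $1\le c\,e_b^2\,s_b^{1/4}\ln^2s_b$.

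Hence only $O(t^{1/4}\ln^2t)$ of the blocks started by time $t$ are aborted. All recoveries up to time $t$ therefore contain $O(t^{1/4}\ln^3t)=o(t^\beta)$ cycles.

*Step 4: Counting the other blocks.* Summing over dyadic intervals shows that $O(t^{1-1/n})=o(t^\beta)$ of the blocks started by time $t$ rest for the full time $s_b^{1/n}$.

Every remaining block ends with $|y|\ge\epsilon_b$. For such a block, (19) gives $\epsilon_b\le cT_b^{n-1/2}e_b$, or equivalently
$$\epsilon_b^{1/n}\le c\,T_b^{\beta}\,(e_b^2)^{1-\beta}.$$

Put $\psi_B=Bs_{2B}^{-\beta}$. For $B\le b<2B$, we have $\epsilon_b\ge\min\{1,\psi_B\}$. All but $o(s_{2B}^\beta)$ of these blocks are of the remaining kind, and their $T_b$ sum to at most $s_{2B}$. Summing over them, applying Hölder's inequality and dividing by $s_{2B}^\beta$ gives
$$\big(\psi_B-o(1)\big)\min\{1,\psi_B\}^{1/n}\le c\Big(\sum_{b\ge B}e_b^2\Big)^{1-\beta}\longrightarrow0.$$
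Thus $\psi_B\to0$, and so $b\,s_b^{-\beta}\to0$. Only $o(t^\beta)$ blocks start by time $t$, which proves $N(t)=o(t^\beta)$.

*Step 5: Convergence.* Step 4 also gives $\epsilon_b\to0$. If there are infinitely many recoveries, then (18) and the summability of the $d_k^2$ give $Y\to0$. By (17) and $A_k\le\Lambda Y+d_k$, both $y(t)$ and $u(t)$ tend to zero. Lemma 1(ii) on $[t-r_0,t]$ now gives $x(t)\to0$. ∎

The next theorem shows that this estimate cannot be replaced by any specified smaller order.

**Theorem 4:** Let $n\ge2$, $f_i=0$ and $x(0)=0$. Suppose that an intermittent controller gives $N(t)<\infty$ for all $t$ and $y(t)\to0$ for every disturbance satisfying Assumption 2. Then, for every positive function $g(t)=o(t^{1-1/(2n)})$, some such disturbance gives
$$\limsup_{t\to\infty}N(t)/g(t)=\infty.$$

*Proof:* Choose $\tau_k\ge1$ with
$$\tau_{k+1}\ge2\tau_k,\qquad g(2\tau_k)\le4^{-k}\tau_k^\beta,\qquad T_k:=2^k\tau_k^{1/(2n)}\le\tau_k.$$
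Place $\lfloor\tau_k/T_k\rfloor$ consecutive windows of length $T_k$ in $[\tau_k,2\tau_k]$. On each window let $\varpi_n=\pm n!\,T_k^{-n}$. All other disturbance values are zero. For any choice of signs, $\varpi$ is bounded and
$$\|\varpi\|_{L^2}^2\le(n!)^2\sum_k2^{-2nk}<\infty.$$

Choose the signs successively. If the program in force at the start of a window were kept, the two signs would give outputs differing by $2$ at its end. Choose a sign for which that output has absolute value at least $1$.

Since $y(t)\to0$, all but finitely many windows contain a switching moment in their interior. Hence, for large $k$,
$$N(2\tau_k)\ge\frac{\tau_k}{2T_k}=2^{-k-1}\tau_k^\beta\ge2^{k-1}g(2\tau_k).\qquad∎$$

*Remark 4:* Lemma 1 needs only a bounded steering command that is linear in the samples and brings the pure chain to the origin. A deadbeat command with $n$ constant pieces also has these properties. Both orders of growth are therefore sharp for zero-order holds as well, with $N$ counting changes of the input value.

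## V. Examples and Comparisons

Table I summarizes the results under Assumption 1 for $n\ge3$.

**Table I. Use of feedback up to time $t$.**

| Setting | Controller of [1] | This article | Converse |
|---|---|---|---|
| Regulation, $\varpi=0$ | Continuous | $\ln\ln t/\ln\frac n{n-1}$ updates | Sharp up to an additive constant |
| $x=o(t^{-\alpha})$, $\varpi=0$ | No rate stated | $\ln\ln t/\ln\frac{n+\alpha}{n+\alpha-1}$ updates | Sharp up to an additive constant |
| Regulation under Assumption 2 | Continuous | $o(t^{1-1/(2n)})$ updates | No smaller order can be guaranteed |

*Example 1:* The first example of [1] has $n=3$, $\gamma(u)=e^u$ and $p=1/4$. Without its disturbances, Theorem 1 applies. For $\alpha=0$, the first five gains in (8) are approximately $17$, $56$, $313$, $3.7\times10^3$ and $1.3\times10^5$. Only seven switchings occur before $t=10^{15}$. With disturbances, Theorem 3 guarantees $N(t)=o(t^{5/6})$.

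*Example 2:* The circuit example of [1] reduces to
$$\dot x_1=x_2+2\theta_Rx_3,\qquad\dot x_2=x_3,\qquad\dot x_3=u,$$
with an unknown constant $\theta_R$. When $u=0$, we have $\ddot y=x_3$, so an unsaturated cycle ends with $x_3=0$. The next one measures $x_2$ exactly and ends with $x_2=x_3=0$. In a third, $\int x_3\,dt=0$, so it ends with $x=0$. Three consecutive unsaturated cycles thus suffice for this plant.

In contrast, Theorem 2 applies to
$$\dot x_1=x_2-h(t)x_3,\qquad\dot x_2=x_3+h(t)u,\qquad\dot x_3=u.$$
However small the permitted total drift of $h$, every intermittent controller that regulates this family needs $\ln\ln t/\ln1.5-O(1)$ switchings on some member.

## VI. Conclusion

For the feedforward systems of [1] with $n\ge3$, finite switching cannot be extended from the gain to the whole feedback loop. With exact measurements and deterministic controllers, the worst-case number of updates is $\ln\ln t/\ln\frac n{n-1}+O(1)$ without disturbances. With square-integrable disturbances, the sharp bound is $o(t^{1-1/(2n)})$.

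These results are asymptotic, and we make no claim about transient peaks or measurement noise. Our disturbance-free controller reads $n$ samples per update. The optimal constant for the number of individual samples is therefore determined only within a factor $n$.
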